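# Certifying Voltage Balancing in DC Microgrids with Public Linear Detectors: Stopping Sets and Link Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero trace stealthy (ZTS) attacks on a DC microgrid (DCmG) have been countered by monitoring the average voltage, assuming that the monitor's parameters are hidden from the attacker. We ask what can be guaranteed without a secret. We consider all distributed linear time-invariant (LTI) control and detection schemes that use terminal measurements and tolerate unknown loads, with the same graph for power lines and communication. The attacker knows the scheme and corrupts a set $F$ of links in both directions. An objective is *certified* if its error is bounded by a multiple of the residuals. Current sharing can be certified if and only if $F$ does not disconnect the network. Voltage balancing is harder in two ways. First, in a plug-and-play design, units know their neighbors' parameters and certain connected patches of the network, but neither its size nor unique identifiers of other units. Voltage balancing can then be certified if and only if $F$ contains no *stopping set*, a nonempty set of links that no cycle inside a patch meets exactly once. Without patches, any single link suffices to shift the average voltage. Second, for designs with complete knowledge of an $(f+1)$-edge-connected network of $N$ units, we determine the number of scalar channels per link needed against any $f$ links, within a factor $O(f\log(2f)\log^3N)$. Six channels suffice at edge connectivity $2f+1$, whereas some networks of edge connectivity $2f$ need $\Omega(N/f^2)$.

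## I. Introduction

A DCmG connects distributed generation units (DGUs) and loads through power lines. Its secondary control usually has two objectives. *Current sharing* divides the load in proportion to the ratings, and *voltage balancing* holds the average voltage at its reference. Both can be reached by exchanging data between neighbors, with controllers that allow DGUs to be plugged in without a global redesign [2]. The exchanged data, however, can be falsified.

In the microgrid literature, the usual response is to propose a detector and study the attacks that it misses. Gallo *et al.* [3] combined Luenberger observers with unknown input observers (UIOs), and Sahoo *et al.* [4] treated balanced injections. Liu *et al.* [1] characterized the differentiable ZTS attacks, which leave the UIO residual unchanged. They countered these attacks with a dynamic average consensus (DAC) estimator of the average voltage. The estimator's messages can be forged in the same way, so they assumed that its parameters are hidden from the attacker. Later defenses also rely on hidden perturbations [5], [6]. These works concern particular detectors, and do not tell us whether a better design would make secrecy unnecessary.

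In general networks, resilience is usually governed by connectivity. This holds for linear iterations with misbehaving nodes and a globally known model [7], [8]. Yuan and Ishii [9] obtained resilient averaging from two-hop knowledge and node identifiers, with graph conditions that are tight for their algorithms. In directed acyclic networks, linear codes for computing a sum attain a Singleton-like cut bound [10]. Cycle covers protect distributed algorithms against adversarial edges [11], [12]. One might therefore expect connectivity to determine how well both DCmG objectives can be protected.

We show that this expectation is correct for current sharing, but fails for voltage balancing when either knowledge or bandwidth is limited. The results range over all public LTI schemes in the class of Section II, including the choice of controller and messages. An attacked link is corrupted in both directions. The contributions are as follows.

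1. Current sharing can be certified against $F$ exactly when $F$ does not disconnect the network. Four channels per link and local knowledge suffice (Theorems 1 and 4).
2. A plug-and-play design, which uses neither the network size nor unique identifiers of other DGUs, can certify voltage balancing against $F$ exactly when $F$ contains no stopping set of the known cycles (Theorems 2 and 5). Adding line current and load sensors does not change this condition.
3. With complete knowledge and terminal measurements, the bandwidth needed against $f$ links is given by an explicit graph ratio, within a factor $O(f\log(2f)\log^3N)$, and within a constant factor for $f=1$. The least edge connectivity that guarantees a bandwidth independent of $N$ is $2f+1$ (Theorems 3, 6 and 7).

The threshold $2f+1$ is familiar from error correction. Here it is needed for detection alone. To our knowledge, neither the stopping set condition nor the bandwidth characterization has appeared before. The attacks adapt the covering and pasting arguments of [13], [14] to a physically coupled system. Checking a link around a cycle comes from [11], and stopping sets come from erasure decoding [15].

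Section II gives the model. Section III constructs the attacks, and Section IV gives the matching countermeasures. Section V works out two examples, and Section VI concludes.

***Notation:*** For $v\in\mathbb R^N$, $\langle v\rangle$ is the mean of its entries, and $\mathbb H^1=\{v:\langle v\rangle=0\}$. The indicator vector of a set $S$ is $\mathbf 1_S$, and $\delta(S)$ is the set of links with exactly one end in $S$. A real rational function is called *stable* if it is proper and its poles lie in the open left half-plane. We write $H_n=1+1/2+\dots+1/n$, and $\log$ has base 2.

## II. System Model and Problem Formulation

### A. Network Model and DGU Dynamics

A *grid* is a connected simple graph $\mathcal G=(\mathcal V,\mathcal E)$ with $N\ge2$ DGUs. Each edge $\{i,j\}$ is both a power line of conductance $a_{ij}>0$ and a two-way communication link. Let $M$ be the Laplacian with these weights. As in [1], [2], DGU $i$ is a buck converter with an RLC filter:

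$$C_i\dot V_i=I_i-J_i,\qquad L_i\dot I_i=u_i-V_i-R_iI_i. \tag{1}$$

The voltage $V_i$ and the input $u_i$ are measured from the common reference voltage. The filter current is $I_i$, and the terminal currents satisfy

$$J=\ell+MV, \tag{2}$$

where $\ell(t)\in\mathbb R^N$ is the unknown vector of load currents. With rated currents $I_i^s>0$, the errors in voltage balancing and current sharing are

$$\Delta_V=|\langle V\rangle|,\qquad \Delta_I=\max_{i,j}\left|I_i/I_i^s-I_j/I_j^s\right|.$$

### B. Control and Detection Schemes

Each link offers numbered real-valued channels in each direction. An *agent* for DGU $i$ is a finite-dimensional LTI system, possibly with feedthrough. It reads $V_i,I_i,J_i$ and finitely many incoming channels. It outputs $u_i$, messages on finitely many outgoing channels, and finitely many residuals, some of which it may mark as *decoupled*. A channel that is not written carries zero.

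A *scheme* assigns an agent to every DGU. The vector $r$ stacks all residuals. The *bandwidth* $d_e$ is the number of channels written on link $e$, counting both directions. Initial states are zero.

**Definition 1 (Admissible Scheme):** A scheme is *admissible* if the closed loop is well posed and the following hold without attacks.

1. The transfer functions from $\ell$ to all states are stable.
2. For every constant load, $\Delta_V$, $\Delta_I$ and $r$ tend to zero.
3. The decoupled residuals vanish identically for every load.

UIO residuals are decoupled. The estimated deviation of the average voltage in [1] is a residual that is not decoupled, since it reacts briefly to load changes.

Every load vector can be written as $\alpha I^s-Mv$ with $\alpha\in\mathbb R$ and $v\in\mathbb H^1$. For an admissible scheme without attacks,

$$\ell=\alpha I^s-Mv\quad\Longrightarrow\quad V(\infty)=v,\quad I(\infty)=\alpha I^s. \tag{3}$$

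Indeed, in steady state $\ell+MV=I=\alpha'I^s$ for some $\alpha'$. Summing the entries gives $\alpha'=\alpha$. Hence $M(V-v)=0$, and $\langle V\rangle=0$ gives $V=v$.

### C. Attack Model

An attack on $F\subseteq\mathcal E$ replaces the message vector $m_{ji}$ sent from $j$ to $i$ by

$$\hat m_{ji}=m_{ji}+\phi_{ji},\qquad \phi_{ji}=0\ \text{ unless }\{i,j\}\in F.$$

Hats always denote received values. The attacker knows the model and the design, but cannot alter sensors or agents. By linearity, an attack adds the same component to the trajectory whatever the loads, initial states or additive noise. We mark this component by a superscript $a$.

**Definition 2 (Broken Objective):** *ZTS attacks on $F$ break* an objective if, for every $\varepsilon>0$, some smooth bounded attack on $F$ has the following properties.

1. Every decoupled residual is unchanged.
2. $\|r^a(t)\|_\infty\le\varepsilon$ for all $t$, and $r^a(t)\to0$.
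3. The error of the objective, evaluated at $(V^a,I^a)$, tends to $1$.

**Definition 3 (Certified Objective):** A scheme *certifies* an objective with error $\Delta$ against $F$ if there is a constant $K$ such that $\Delta(t)\le K\|r(t)\|_\infty$ for all $t$, all loads and all attacks on $F$.

**Remark 1:** A broken objective is not certified. The first property in Definition 2 is the ZTS property of [1]. The second cannot be required with $\varepsilon=0$, because a high-pass filtered copy of $V_i$ is a legitimate residual. By scaling, the limit $1$ may be replaced by any positive number.

### D. Plug-and-Play Designs

A *patch* is a connected subgraph whose model is shared by its members. Its DGUs are numbered. On each link, the patches containing that link carry distinct tags. A *configuration* is a grid with a finite, possibly empty, family of patches. The *local data* of DGU $i$ consist of:

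- its own electrical parameters;
- for each of its numbered ports, the line conductance and the electrical parameters of the neighbor;
- for each patch containing $i$, the numbered patch with all its electrical parameters, the number of $i$, and the port and tag of each patch link at $i$.

**Definition 4 (Plug-and-Play Design):** A *plug-and-play design* is a rule that computes each agent from its local data and yields an admissible scheme on every configuration.

Thus a DGU does not know $N$, unique identifiers of other DGUs, or what else is attached to them. Plugging in a DGU without creating a patch changes only its neighbors' agents.

**Definition 5 (Stopping Set):** A cycle is *known* if it lies inside a patch. A *stopping set* is a nonempty set of links of which no known cycle contains exactly one.

Every nonempty cut $\delta(S)$ is a stopping set. Without patches, every single link is one.

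### E. Problems of Interest

We study three problems. Against which link sets can current sharing be certified? **(P1)** Against which link sets can a plug-and-play design certify voltage balancing? **(P2)** How much bandwidth is needed to certify voltage balancing when the design may use complete knowledge of the grid? **(P3)**

## III. ZTS Attacks and the Impact Analysis

### A. Construction of ZTS Attacks

A *local response* of DGU $i$ assigns stable functions of $s$ to all its signals, including $J_i$ and the received messages. These functions must satisfy the Laplace transforms of (1) and of the agent's equations. In addition, the decoupled residuals must be zero, and all residuals must vanish at $s=0$.

Zero is a local response. So are the signals of a DGU with the same parameters and agent in any unattacked grid with an admissible scheme, driven by a stable vector $\ell(s)$.

**Lemma 1:** Given an admissible scheme on $\mathcal G$, choose a local response for each DGU so that received and sent messages agree on every link outside $F$. Let $V^\circ,I^\circ$ be the values of the voltages and filter currents at $s=0$. If an objective has nonzero error at $(V^\circ,I^\circ)$, then ZTS attacks on $F$ break it.

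***Proof:*** Define $\ell(s)=J(s)-MV(s)$ and $\phi_{ji}(s)=\hat m_{ji}(s)-m_{ji}(s)$. These functions are stable, and $\phi$ is supported on $F$. The chosen signals solve the closed-loop equations of $\mathcal G$ with inputs $(\ell,\phi)$.

Subtract the unattacked response of $\mathcal G$ to $\ell(s)$. By well-posedness, the difference is the response to $\phi$ alone. By admissibility, it is stable, its decoupled residuals are zero, and all its residuals vanish at $s=0$. The subtracted response meets both objectives at $s=0$, so the subtraction does not change the errors there. Scale the difference so that the nonzero error equals $1$.

Let $g$ be smooth, with $g=0$ on $(-\infty,0]$ and $g=1$ on $[1,\infty)$. Take as the attack the output of the filter $\phi(s)$ driven by $g(t/T)$. This attack is smooth and bounded, and the error tends to $1$. Each residual has a transfer function $s\chi(s)$ with $\chi$ stable and strictly proper. It therefore tends to zero and is bounded by $\|\chi\|_1\|\dot g\|_\infty/T$, where $\|\chi\|_1$ is the $L^1$ norm of the impulse response. Take $T$ large. ∎

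These attacks are computed in advance and require no eavesdropping. We also need a way to silence selected signals.

**Lemma 2:** For every real rational $d\times n$ matrix $\Phi(s)$, there is a stable matrix $Z(s)$ with $\Phi Z=0$ and $\operatorname{rank}Z(0)\ge n-d$.

***Proof:*** Clear the denominators of $\Phi$. By the Smith form, there is a unimodular polynomial matrix $U$ such that at least $n-d$ columns of $\Phi U$ are zero. The corresponding columns of $U$ are independent at $s=0$. Divide them by a sufficiently high power of $s+1$. ∎

### B. Impact on Current Sharing

**Theorem 1:** If $\mathcal G-F$ is disconnected, then ZTS attacks on $F$ break current sharing for every admissible scheme.

***Proof:*** Let $S$ be a component of $\mathcal G-F$. Give the DGUs in $S$ their unattacked responses to $\ell(s)=I^s$, and give the others the zero response. By (3), $I_i^\circ/I_i^s$ is $1$ on $S$ and $0$ elsewhere. Apply Lemma 1. ∎

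### C. Impact on Voltage Balancing under Limited Knowledge

To break voltage balancing, the attacker need not disconnect the network. It is enough to make the DGUs behave as part of a larger grid whose average voltage is correct.

**Theorem 2:** If $F$ contains a stopping set of a configuration, then ZTS attacks on $F$ break voltage balancing for every plug-and-play design. This remains true if each agent may also measure its own load and the current in each incident line.

***Proof:*** We may assume that $F$ is itself a stopping set.

*The fictitious grid.* Give each DGU $i$ a twin $i'$ with the same parameters, and add one further DGU $z$. Let $\mathcal G'$ have these $2N+1$ DGUs and the following links:

- $\{i,j\}$ for every $\{i,j\}\in\mathcal E\setminus F$;
- $\{i,j'\}$ and $\{i',j\}$ for every $\{i,j\}\in F$;
- $\{i',j'\}$ for every $\{i,j\}\in\mathcal E$;
- one link from $z$ to a twin.

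Links derived from $\{i,j\}$ have conductance $a_{ij}$, and the original DGUs keep their port numbers. The twins form a connected graph, and every component of $\mathcal G-F$ is joined to it. Hence $\mathcal G'$ is connected.

*Its patches.* For each patch $P$ of $\mathcal G$ and each component $A$ of $P-F$, form $P_A$ by replacing every DGU of $P$ outside $A$ with its twin. We check that each link $\{i,j\}$ of $P$ becomes a link of $\mathcal G'$.

- If both ends are in $A$, the link is not in $F$. Otherwise, it would close a path in $P-F$ into a known cycle with exactly one link in $F$.
- If exactly one end is in $A$, the link is in $F$, so the required link to a twin exists.
- If neither end is in $A$, the link between the twins exists.

Take the graphs $P_A$, with inherited numberings, as the patches of $\mathcal G'$. An original DGU $i$ belongs to exactly one $P_A$ for each patch $P$ containing it. Tags can therefore be inherited on all links with an original end. Assign distinct tags arbitrarily on links between twins. Every original DGU now has the same local data in $\mathcal G'$ as in $\mathcal G$, and hence the same agent.

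*The attack.* Let $v$ equal $1$ on all original DGUs and twins, and let $v_z=-2N$. Then $\langle v\rangle=0$. Drive $\mathcal G'$ by any stable $\ell(s)$ with $\ell(0)=-M'v$, where $M'$ is its Laplacian. The signals of the original DGUs are local responses, and they agree on the links outside $F$. By (3), $V_i^\circ=1$ for all $i\in\mathcal V$. Lemma 1 proves the first claim.

*Additional sensors.* Let $\Phi(s)$ be the $N\times(2N+1)$ transfer matrix from the loads of $\mathcal G'$ to the differences $V_{j'}-V_j$. By (3), $\Phi(0)$ has rank $N$. For the matrix $Z$ of Lemma 2, the range of $Z(0)$ lies in $\ker\Phi(0)$ and has dimension at least $N+1$. The two spaces are therefore equal.

Since $-M'v\in\ker\Phi(0)$, we can choose $\ell(s)=Z(s)w$ with $\ell(0)=-M'v$. Then $V_{j'}(s)=V_j(s)$ for all $j$. Each original DGU $i$ measures the line currents $a_{ij}(V_i-V_j)$ and the load $(J-MV)_i$. These are its measurements in $\mathcal G$ under the inputs constructed in Lemma 1, so the proof of that lemma applies unchanged. ∎

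In particular, without patches, any one link breaks voltage balancing, even on a complete graph. The proof uses admissibility only on $\mathcal G$ and $\mathcal G'$. It also allows each DGU to know its own unique serial number, since the added DGUs can receive new ones.

**Remark 2:** A weaker statement holds for arbitrary nonlinear agents chosen from local data. Suppose that every configuration has, for every constant load, an unattacked run without alarms in which $V$ and $I$ are constant and meet both objectives. Fix a load $\alpha I^s-Mv$ on $\mathcal G$ and a number $c$. Put $v'_i=v'_{i'}=v_i+c$ and $v'_z=-2Nc$, and apply the load $\alpha I^s-M'v'$ to $\mathcal G'$. The original DGUs keep their loads, and the derivation of (3) gives $V=v'$. Restricting this run to $\mathcal V$ gives a run of $\mathcal G$, attacked on $F$, with no alarm and $\langle V\rangle=c$. Thus a wrong voltage can be sustained. For nonlinear agents, we do not claim that it can be reached.

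### D. Impact on Voltage Balancing under Limited Bandwidth

We now allow the agents to depend on the whole grid in any way. Fix $f\ge1$. In a graph $\mathcal H$, call two vertices equivalent if they are equal or are joined by $f+1$ link-disjoint paths. By Menger's theorem, this is an equivalence relation. Let $\kappa_f(\mathcal H)$ be its number of classes.

**Theorem 3:** Suppose that an admissible scheme satisfies

$$\sum_{e\in X}d_e<\kappa_f(\mathcal G-X)-1 \tag{4}$$

for some $X\subseteq\mathcal E$. Then ZTS attacks on some set of at most $f$ links break voltage balancing.

***Proof:*** Write $d$ for the left side of (4) and $\kappa=\kappa_f(\mathcal G-X)$. By the Gomory–Hu theorem [16], there is a weighted tree on $\mathcal V$ with two properties. The minimum cut between two vertices of $\mathcal G-X$ equals the least weight on their tree path. Also, each tree edge splits $\mathcal V$ into a cut of $\mathcal G-X$ whose size is its weight.

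Exactly $\kappa-1$ tree edges have weight at most $f$. Choose one side $S_b$ of each, so that

$$|\delta(S_b)\setminus X|\le f,\qquad b=1,\dots,\kappa-1.$$

The vectors $\mathbf 1_{\mathcal V},\mathbf 1_{S_1},\dots,\mathbf 1_{S_{\kappa-1}}$ are independent, because only $\mathbf 1_{S_b}$ changes across the $b$-th of these edges. By (3), the steady-state voltage ranges over all of $\mathbb H^1$. Hence the functionals

$$\ell\longmapsto\sum_{i\in S_b}V_i(\infty) \tag{5}$$

on constant loads are independent. Their common kernel has dimension $N-\kappa+1<N-d$.

Let $\Phi(s)$ be the $d\times N$ transfer matrix from the loads to the messages on $X$, and take $Z$ from Lemma 2. Since $\operatorname{rank}Z(0)\ge N-d$, there are $w$ and $b$ such that (5) is nonzero at $Z(0)w$.

Give the DGUs in $S_b$ their unattacked responses to $\ell(s)=Z(s)w$, and give the others the zero response. All messages on $X$ vanish in both responses. Received and sent messages thus agree outside $F=\delta(S_b)\setminus X$. Since $\langle V^\circ\rangle\ne0$, Lemma 1 applies. ∎

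**Remark 3:** Taking $X=\emptyset$ shows that edge connectivity $f+1$ is necessary. The other choices of $X$ constrain the bandwidth. Unlike Theorem 2, this bound uses the restriction to terminal measurements. It also counts the channels of a time-invariant scheme, so it does not cover protocols that send different quantities over one channel in turn.

## IV. The Distributed Countermeasures

### A. The Base Scheme

We first need a scheme that is admissible on every grid. DGU $i$ keeps a state $\xi_{ij}$ for each neighbor $j$. It sends $j$ the two signals $p_i=J_i/I_i^s$ and $\xi_{ij}$, and receives $\hat p_{ji}$ and $\hat\xi_{ji}$. Keeping a flow variable at both ends of a link follows the idea of flow updating [17]. In normalized units, set

$$\begin{aligned}
\rho_{ij}&=p_i-\hat p_{ji},\qquad \dot\xi_{ij}=a_{ij}\rho_{ij},\qquad \psi_i=-\tfrac12\sum_j(\xi_{ij}-\hat\xi_{ji}),\\
u_i&=V_i+R_iI_i+L_i\Big[\psi_i-V_i-(1+C_i^{-1})(I_i-J_i)-\sum_ja_{ij}\rho_{ij}\Big].
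\end{aligned} \tag{6}$$

The residuals are $\rho_{ij}$, $(I_i-J_i)/I_i^s$ and $V_i-\psi_i$. None is marked as decoupled.

**Theorem 4:** The rule (6) is a plug-and-play design with bandwidth $4$. It certifies current sharing against every $F$ for which $\mathcal G-F$ is connected.

***Proof:*** Admissibility is proved in Appendix A. On an unattacked link, $|p_i-p_j|=|\rho_{ij}|\le\|r\|_\infty$. Also, $|I_i/I_i^s-p_i|\le\|r\|_\infty$. Summing along a path of $\mathcal G-F$ gives $\Delta_I\le(N+1)\|r\|_\infty$. ∎

Theorems 1 and 4 answer (P1).

### B. Certification through Nested Detours

A *detour* of the directed link $(i,j)$ consists of a patch containing $\{i,j\}$ and a path from $i$ to $j$ in that patch which avoids this link. The *congestion* of a configuration is the largest number of detours that traverse one link in one direction.

A copy of a message sent along a detour can check the original. The detour may itself be attacked, so the copies must be checked in turn.

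Fix integers $f\ge1$ and $q\ge0$, and extend the base scheme as follows. Give each signal $\xi_{ij}$ level $0$; the signals $p_i$ have no level. For $h=0,\dots,f-1$ and each directed link $(i,j)$:

1. Let $b^h_{ij}$ list the signals of level at most $h$ that $i$ sends to $j$, truncated or padded with zeros to length $(1+q)^h$.
2. DGU $i$ sends $b^h_{ij}$ along every detour of $(i,j)$. The intermediate DGUs forward what they receive. All these signals have level $h+1$.
3. For each detour, DGU $j$ subtracts the directly received list $\hat b^h_{ij}$ from the copy delivered by the detour. It outputs the entries as decoupled residuals.

A channel is identified by its level, patch tag, numbered path and coordinate. Both ends of a link can therefore order the channels identically from their local data.

**Theorem 5:** This construction is a plug-and-play design. On every configuration of congestion at most $q$, its bandwidth is at most $2+2(1+q)^f$. On such a configuration, if $|F|\le f$ and $F$ contains no stopping set, then every attack on $F$ satisfies

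$$\Delta_V(t)\le\Big(1+\frac{2^f-1}{N}\Big)\|r(t)\|_\infty\qquad\text{for all }t. \tag{7}$$

***Proof:*** The added signals do not enter the controller. Each is zero or a copy of a signal of lower level or earlier on the same detour, so there is no algebraic loop. The added residuals vanish without attacks. The scheme is thus admissible on every configuration.

If the congestion is at most $q$, induction shows that a directed link carries at most $(1+q)^h$ signals of level at most $h$. This proves the bandwidth bound and shows that no list is truncated.

Since $F$ contains no stopping set, we can repeatedly remove a link that is the only remaining link of $F$ on some known cycle. Let $e_1,\dots,e_n$ be the order of removal, with $n\le f$. Both directions of $e_k$ have a detour whose attacked links are among $e_1,\dots,e_{k-1}$.

Fix a time. Let $E_h(e)$ be the largest absolute injection on a signal of level at most $h$ on $e$, in either direction. A detour residual is the sum of the injections along the detour minus the injection on the direct link. Hence

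$$E_h(e_k)\le\|r\|_\infty+\sum_{l<k}E_{h+1}(e_l),\qquad 0\le h<f.$$

Put $x_k=E_{f-k}(e_k)$. Since $E_h$ is nondecreasing in $h$, we get $x_k\le\|r\|_\infty+\sum_{l<k}x_l$. It follows that $E_0(e_k)\le x_k\le2^{k-1}\|r\|_\infty$.

By (6), $\sum_i\psi_i$ is half the sum of all injections on level-$0$ signals. Thus $|\sum_i\psi_i|\le(2^f-1)\|r\|_\infty$. Together with $|V_i-\psi_i|\le\|r\|_\infty$, this gives (7). ∎

Theorems 2 and 5 answer (P2). They also identify when a small amount of cycle knowledge closes the gap between the two objectives.

**Corollary 1:** Suppose that the patches must be cycles, with at most two through each link. They can be chosen so that plug-and-play designs can certify voltage balancing against exactly the same link sets as current sharing if and only if $\mathcal G$ is planar.

***Proof:*** See Appendix B. ∎

### C. Certification with Nearly Minimal Bandwidth

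Let $\mathcal G$ be $(f+1)$-edge-connected. Define $B_f(\mathcal G)$ as the least value of $\max_ed_e$ over admissible schemes that certify voltage balancing against every set of at most $f$ links. Theorem 3 gives

$$B_f(\mathcal G)\ge\beta_f(\mathcal G):=\max_{\emptyset\ne X\subseteq\mathcal E}\frac{\kappa_f(\mathcal G-X)-1}{|X|}. \tag{8}$$

The simplest upper bounds use a *tree monitor*. On a rooted spanning tree, each DGU adds $V_i$ to the values received from its children and sends the total to its parent. The root outputs its total as a residual. Adding this monitor to the base scheme preserves admissibility and costs one channel per tree link. If the tree avoids $F$, the residual equals $N\langle V\rangle$.

**Theorem 6:** The following hold for every $f\ge1$.

1. If $\mathcal G$ is $(2f+1)$-edge-connected, then $B_f(\mathcal G)\le6$.
2. For every $n\ge3$, there is a grid with $N=n(2f+1)$ and edge connectivity $2f$ for which $B_f(\mathcal G)\ge(n-1)/f$.
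3. On a ring of $N$ DGUs, $N-1\le B_1(\mathcal G)\le N+3$. The lower bound holds on every individual link.

***Proof:*** 1) We use the doubling argument of Jaeger [18]. By the theorem of Nash-Williams and Tutte [19], [20], a $2k$-edge-connected multigraph has $k$ edge-disjoint spanning trees. Apply it after doubling every link. This gives $2f+1$ spanning trees of $\mathcal G$, with each link in at most two. Any $f$ links meet at most $2f$ of them. Add a monitor on each tree to the base scheme.

2) Arrange $n$ copies of the complete graph $K_{2f+1}$ in a ring, and join consecutive copies by a matching of $f$ links. A cut either splits a copy or contains two matchings, so the edge connectivity is $2f$. Let $X$ be one matching. In $\mathcal G-X$, any two copies are separated by $f$ links. Hence $\kappa_f(\mathcal G-X)\ge n$, and (8) applies.

3) Deleting any link $e$ leaves a path, for which $\kappa_1=N$. Theorem 3 gives $d_e\ge N-1$. For the upper bound, add monitors on all $N$ spanning paths. Each link lies on $N-1$ of them. ∎

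The bound (8) is nearly attained on every grid.

**Theorem 7:** There is an absolute constant $c_0$ such that, for every $f\ge1$ and every $(f+1)$-edge-connected grid,

$$\beta_f\le B_f\le c_0\,(1+\beta_f)\,f\log(2f)\log^3N. \tag{9}$$

For $f=1$, moreover, $B_1\le3\beta_1+7$.

***Proof:*** See Appendix C. ∎

Since $B_f$ is a positive integer, $1+\beta_f\le2B_f$. Hence (9) answers (P3) within a factor $O(f\log(2f)\log^3N)$.

## V. Case Studies

Both examples concern the system in [1] and are worked out analytically.

### A. The Eight-DGU Grid

With all DGUs connected, the test grid has the links

$$12,\ 16,\ 17,\ 23,\ 34,\ 38,\ 45,\ 48,\ 56,\ 57,\ 67,\ 78.$$

Its edge connectivity is $2$, so current sharing can be certified against any single link. Theorems 2 and 5 give the following for voltage balancing.

| Patches | Single links that defeat every plug-and-play design |
|---|---|
| None | All twelve |
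| Triangles $(3,4,8)$, $(5,6,7)$, $(1,6,7)$ | $12,\ 23,\ 45,\ 78$ |
| These triangles and the cycles $(4,5,7,8)$, $(1,2,3,8,7)$ | None |

### B. The Hidden DAC Parameters

Our theorems concern public designs. For the estimator realization in [1], however, the attacker does not need the hidden parameters either. The second estimator block has

$$A_2=\begin{bmatrix}0&0\\1&0\end{bmatrix},\qquad B_2=\begin{bmatrix}1\\0\end{bmatrix},\qquad C_2=\begin{bmatrix}1&a\end{bmatrix},$$

and its state is transmitted and checked by a UIO. The hidden scalar $a$ occurs in neither $A_2$ nor $B_2$.

Let $g$ be a smooth step from $0$ to $g_\infty$, and add $\phi=[\dot g,\ g]^{\rm T}$ to the state sent from $j$ to $i$. Then $\dot\phi=A_2\phi+B_2\ddot g$ with zero initial value. The injection is equivalent to a change of the unknown input, so the UIO residual is unchanged for every $a$ and every choice of DAC weights.

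At an equilibrium, the received output is shifted by $ag_\infty$. The first estimator block has unit DC gain. Summing its equations over the DGUs gives

$$\langle V^{\rm est}\rangle=\langle V\rangle+\frac{\gamma\,a^{cd}_{ij}\,a\,g_\infty}{N},$$

where $V^{\rm est}$ collects the estimates, $\gamma$ is the estimator gain and $a^{cd}_{ij}$ is the DAC weight. At any equilibrium with all integral compensators active, $V^{\rm est}=0$. The true average is then displaced by $-\gamma a^{cd}_{ij}ag_\infty/N$. The hidden parameters affect the size of this displacement, but neither its sign nor the stealthiness of the injection toward that UIO.

## VI. Conclusion

For public LTI schemes under two-way link attacks, the two DCmG objectives have different security limits. Current sharing is limited only by cuts. Voltage balancing is limited by stopping sets when the design is plug-and-play, and by the ratio $\beta_f$ when bandwidth is constrained and only terminal measurements are used. These results concern detection; the certifying schemes do not remove the effect of an attack. It remains open whether $B_f=O(1+\beta_f)$ uniformly in $f$, and whether the exponential dependence on $f$ in Theorem 5 can be avoided.

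## Appendix

### A. Admissibility of the Base Scheme

There is no algebraic loop in (6). Let $C=\operatorname{diag}(C_i)$, $D=\operatorname{diag}(1/I_i^s)$ and $Q=MDM$. Without attacks, $\psi\in\mathbb H^1$ and

$$C\dot V=I-J,\qquad \dot I=\psi-V-(C+\mathrm{Id})\dot V-MDJ,\qquad \dot\psi=-MDJ. \tag{10}$$

We show that this system is Hurwitz on $\mathbb R^N\times\mathbb R^N\times\mathbb H^1$. Set $\ell=0$, and suppose that $(V,I,\psi)$ is a complex eigenvector with eigenvalue $s$, where $\operatorname{Re}s\ge0$. Then $I=(sC+M)V$, $s\psi=-QV$, and

$$\big[(s+1)(sC+\mathrm{Id})+sM+Q\big]V=\psi.$$

If $s=0$, then $QV=0$, so $V$ is a constant vector. Moreover, $V=\psi$ has zero mean, so $V=0$.

If $s\ne0$, eliminating $\psi$ and dividing by $s+1$ gives

$$\Big[sC+\mathrm{Id}+\frac{s}{s+1}M+\frac1sQ\Big]V=0.$$

The matrices $C,M,Q$ are symmetric positive semidefinite, and their coefficients have nonnegative real parts. The Hermitian part of the bracket is therefore at least $\mathrm{Id}$, and again $V=0$. In both cases $I=\psi=0$, a contradiction.

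For a constant load, the equilibrium of (10) satisfies $I=J$, $MDJ=0$ and $V=\psi\in\mathbb H^1$. Both objectives hold, and all residuals are zero. Finally, the transfer function from $\ell$ to $p_i-p_j$ is stable and vanishes at $s=0$. Hence the transfer function to $\xi_{ij}=a_{ij}(p_i-p_j)/s$ is stable. ∎

### B. Proof of Corollary 1

By Theorems 1, 2, 4 and 5, the stated property holds exactly when every stopping set disconnects $\mathcal G$.

Suppose that $\mathcal G$ is planar. Embed each 2-connected block in the plane, and take its face boundaries as patches. A stopping set containing a bridge disconnects $\mathcal G$. Any other stopping set meets a 2-connected block. In the dual of that block, its links form a nonempty subgraph with no vertex of degree one. This subgraph contains a cycle, whose primal links disconnect the block and hence $\mathcal G$.

Conversely, suppose that every stopping set disconnects $\mathcal G$. Let $Y$ be a nonempty link set meeting every patch in an even number of links. Then $Y$ is a stopping set, so it contains a nonempty cut $\delta(S)$. The set $Y\setminus\delta(S)$ again meets every patch evenly. By induction, $Y$ is a sum of cuts over $\mathrm{GF}(2)$.

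Taking orthogonal complements shows that the patches span the cycle space. They therefore contain a basis in which every link occurs at most twice. By Mac Lane's criterion [21], a graph with such a basis is planar. ∎

### C. Proof of Theorem 7

The lower bound is (8). Put $k=f+1$ and $\beta=\beta_f(\mathcal G)$. Since $\mathcal G$ is $k$-edge-connected,

$$\kappa_f(\mathcal G-X)\le1+\beta|X|\qquad\text{for every }X\subseteq\mathcal E. \tag{11}$$

A *bundle* is a family of $k$ link-disjoint paths between two DGUs. We find short bundles by sparse-cut decomposition and region growing [22]. We then join all DGUs by bundles, using exponential link lengths as in [23].

**Lemma 3:** Give the links positive lengths $\tau_e$ with total $\Lambda$. Among any $n\ge2$ DGUs, some two are joined by a bundle of total length at most $\Gamma\Lambda/(n-1)$, where

$$\Gamma=12\,\beta\,kH_k\ln(3N)\log(3N).$$

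***Proof:*** Give DGU $i$ the weight $w(i)=\Lambda/N+\sum_{e\ni i}\tau_e$, so that $w(\mathcal V)=3\Lambda$. Set

$$\theta=\frac{n-1}{3\beta\Lambda\log(3N)}.$$

*Step 1: Choosing the pair.* Start with the partition $\{\mathcal V\}$. Split a part $U$ into $S$ and $U\setminus S$ whenever $0<w(S)\le w(U)/2$ and fewer than $\theta w(S)$ links join $S$ to $U\setminus S$. Let $X$ be the set of links between the final parts.

Each time a DGU lies in the set $S$, the weight of its part is at least halved. This happens at most $\log(3N)$ times per DGU. Therefore

$$|X|<3\theta\Lambda\log(3N)=(n-1)/\beta.$$

By (11), $\kappa_f(\mathcal G-X)<n$. Two of the given DGUs, say $i$ and $j$, are thus joined by $k$ link-disjoint paths inside one final part $U$. We work in $\mathcal G[U]$ from now on.

*Step 2: Counting usable arcs.* Consider an integral unit-capacity flow of value $b<k$ from $i$ to $j$. Call an oriented link a *usable arc* if the link carries no flow in that direction.

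Let $S\subset U$ contain $i$ but not $j$, and let $c\ge k$ links join $S$ to $U\setminus S$. The net flow across them is $b$, so at most $(c+b)/2$ carry flow outward. The number of usable arcs leaving $S$ is therefore at least

$$\frac{c-b}{2}\ge\frac{k-b}{2k}\,c.$$

If also $w(S)\le w(U)/2$, then $c\ge\theta w(S)$. In that case at least $\mu w(S)$ usable arcs leave $S$, where $\mu=\theta(k-b)/(2k)$.

*Step 3: A short augmenting path.* Let $S_y$ be the set of DGUs within distance $y$ of $i$ along usable arcs, and define

$$\nu(y)=\frac{\Lambda}{N}+\int_0^y\#\{\text{usable arcs leaving }S_x\}\,dx.$$

A link $e$ contributes to the integral in at most one orientation, for an interval of length at most $\tau_e$, and only if it has an end in $S_y$. Hence $\nu(y)\le w(S_y)$.

As long as $j\notin S_y$ and $w(S_y)\le w(U)/2$, Step 2 gives $\nu'\ge\mu\nu$ almost everywhere. If both conditions held at $y^*=\ln(3N)/\mu$, we would have $w(S_{y^*})\ge\nu(y^*)\ge3\Lambda$, a contradiction. So $S_{y^*}$ contains $j$ or has more than half the weight of $U$.

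The same argument applies from $j$ with all arcs reversed. Either one ball contains the other endpoint, or the two balls intersect. In each case, there is a usable path from $i$ to $j$ of length at most

$$2y^*=\frac{4k\ln(3N)}{\theta(k-b)}.$$

*Step 4: The bundle.* Starting from the zero flow, augment along such paths for $b=0,\dots,k-1$. Each augmentation increases the total length of the links carrying flow by at most the length of the path. The final total is at most

$$\frac{4kH_k\ln(3N)}{\theta}=\frac{\Gamma\Lambda}{n-1}.$$

Decomposing the flow gives the bundle. ∎

*A tree of bundles.* We build a tree on $\mathcal V$ whose edges are represented by bundles. Start from the empty forest. Let $c_e$ count the chosen bundles that use link $e$, and set $\tau_e=2^{c_e}$.

When the forest has $n\ge2$ components, choose one DGU from each, and add the bundle given by Lemma 3. Its paths are link-disjoint, so $\Lambda$ increases by exactly their total length. After $N-1$ steps,

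$$\max_e2^{c_e}\le|\mathcal E|\prod_{n=2}^N\Big(1+\frac{\Gamma}{n-1}\Big)\le|\mathcal E|\exp(\Gamma H_N).$$

Consequently,

$$\max_ec_e\le\log|\mathcal E|+\frac{\Gamma H_N}{\ln2}. \tag{12}$$

*The monitor.* Root this tree, and number the paths in each bundle. DGU $i$ computes

$$\sigma_i=V_i+\sum_{j\text{ child of }i}\hat\sigma_j^{(1)},$$

where $\hat\sigma_j^{(l)}$ is the copy of $\sigma_j$ received along the $l$-th path. Each DGU other than the root sends $\sigma_i$ along all $k$ paths to its parent. The differences $\hat\sigma_j^{(1)}-\hat\sigma_j^{(l)}$ are decoupled residuals, and $\sigma_{\rm root}$ is a further residual. Adding this monitor to the base scheme preserves admissibility and gives $d_e=4+c_e$.

If $|F|\le f$, one path of each bundle is unattacked. Hence $|\hat\sigma_j^{(1)}-\sigma_j|\le\|r\|_\infty$ for every $j$ other than the root. Since

$$\sigma_{\rm root}=\sum_iV_i+\sum_{j\ne\rm root}\big(\hat\sigma_j^{(1)}-\sigma_j\big),$$

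we obtain $\Delta_V\le\|r\|_\infty$. Together with (12), this proves (9).

*The case $f=1$.* The complements of the spanning trees of $\mathcal G$ are the bases of its cographic matroid, whose circuits are the minimal cuts. Since $\mathcal G$ has no bridge, two distinct links are parallel in this matroid exactly when they form a cut. Let $\omega$ be the largest size of a parallel class. Deleting one link of that class turns the other $\omega-1$ into bridges, so $\beta_1\ge\omega-1$.

Contract all but one link of each class. In the matroid, this deletes parallel elements and preserves the rank. The resulting multigraph has no nonempty cut of size at most two. By the doubling argument of Theorem 6, it has three spanning trees with no common link; if it has a single vertex, these trees are empty. Their complements are three bases that cover the remaining links.

Replacing an element of a basis by a parallel element gives another basis. For $l=1,\dots,\omega$, replace every element of these three bases by the $l$-th member of its class, counting cyclically. The resulting $3\omega$ bases cover $\mathcal E$. Their complements are spanning trees of $\mathcal G$, and every link is avoided by one of them. Adding a tree monitor on each gives $B_1\le4+3\omega\le3\beta_1+7$. ∎
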